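# The Price of Linearity: Explaining Decision Trees with Tabular LIME

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction of a decision tree of depth $k$ is determined by at most $k$ features. We ask how far down a feature ranking one must read before it contains features that approximately determine the prediction. For attribution methods that are linear in the model, the answer is $\exp(k^{1/2+o(1)})$. The lower bound assumes only linearity and holds at all but an arbitrarily small fraction of instances. It covers Tabular LIME with any weights, ridge penalty and sample size, as well as Shapley and Banzhaf values. The upper bound holds for every random forest, whatever the number of trees and features. It is attained by Tabular LIME with a small bandwidth and slightly randomized weights. With the default weights, no dimension-free bound holds at any bandwidth. Non-linear post-processing of a single batch of perturbed examples meets the same exponent, this time in the number of samples.

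## 1. Introduction

LIME (Ribeiro et al., 2016) and SHAP (Lundberg and Lee, 2017) score every feature, and the user looks at the highest scores. The hope is that the features responsible for the prediction are among them. Shallow decision trees are a natural test, since the decision path is a short and correct explanation.

Garreau and von Luxburg (2020) computed the large-sample output of Tabular LIME. They showed that it is linear in the model and ignores unused features. For trees they found *artifacts*: a distant cell can produce a large coefficient merely because it is aligned with the instance. They expected this to matter less in high dimension, and suggested that other weights might remove it.

This leads to our question: *for the best possible weights, or the best possible linear method, how long must the list of top features be before it contains an explanation of a tree's prediction?* By an explanation we mean an *anchor* (Ribeiro et al., 2018), a set of features whose values nearly fix the output.

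**Main findings.**

- **No linear method gives short lists (Section 3.1).** There is a distribution on trees of depth $k$ such that, for every linear method, the top $e^{c\sqrt k}$ features very likely contain no anchor. In dimension $d$, depth $\log^2 d$ forces lists of length $d^{c}$.
- **Tabular LIME can be made nearly optimal (Section 3.2).** With randomized weights, its top $\exp(C\sqrt k\log^{3/2}k)$ features contain an anchor of size $O(k)$. This holds for every forest of depth $k$, at most instances.
- **The default weights are not enough (Section 4.1).** At every bandwidth they can give coefficient zero to indispensable features, at nearly all instances.
- **Non-linear surrogates pay in samples (Section 4.2).** Any method that draws its perturbed examples in one batch needs $e^{c\sqrt k}$ of them.

**Related work.** Bilodeau et al. (2024) show that complete and linear attributions do not determine the counterfactual behavior of a sufficiently rich model near a given point. Li et al. (2026) use a dimension count to show that linear scores can be suboptimal for insertion and deletion metrics. Huang and Marques-Silva (2024) give classifiers where Shapley values misorder relevant and irrelevant features, and arXiv:2612.40833 bounds the SHAP value of an irrelevant feature in terms of depth. Amoukou and Brunel (2026) show that LIME and SHAP credit locally irrelevant features in piecewise models. These works concern particular methods or worst-case points. To our knowledge, none determines how long a ranking must be, or gives a matching guarantee.

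Outside the linear class, Blanc, Lange and Tan (2021) find anchors of size $\mathrm{poly}(k)$ for Boolean classifiers by adaptive queries. Our upper bound uses the pruning idea of Blanc, Lange, Qiao and Tan (2022). Hiding structure behind an address is familiar from property testing (e.g., Pallavoor et al., 2020). Bounding a polynomial separately on and off a short arc is familiar from trace reconstruction (De et al., 2017; Nazarov and Peres, 2017).

**Summary of the paper.** Section 2 fixes the setting. Section 3 states the main results and outlines their proofs. Section 4 treats default weights and finite samples. The remaining proofs are in the Appendix.

## 2. Tabular LIME, trees and anchors

### 2.1 The algorithm

Tabular LIME cuts each of the $d$ axes into $p\ge2$ bins, with $p=4$ by default. It draws bin vectors $b$ uniformly from $[p]^d$, and draws a point in each chosen cell coordinate by coordinate. It then runs a weighted regression of the model's values on the indicators that $b_j$ is the bin of the instance.

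For the weights below, the large-sample limit depends only on cell averages of the model and on the bins of the instance. We therefore write $f:[p]^d\to\mathbb R$ for the model and $\xi\in[p]^d$ for the instance.

Take weights $\pi(b)=\prod_j\pi_j(b_j)$, and let $\mu=\bigotimes_j\mu_j$ be the probability measure proportional to $\pi$. The indicators are independent under $\mu$, so the limit coefficients are
$$
\beta_j^f=\mathbb E_\mu[f\mid b_j=\xi_j]-\mathbb E_\mu[f\mid b_j\ne\xi_j].\tag{1}
$$
This restates the formula of Garreau and von Luxburg; see also Marichal and Mathonet (2011). The *default weights* with bandwidth $\nu$ are $\pi_j(\xi_j)=1$ and $\pi_j(c)=e^{-1/(2\nu^2)}$ for $c\ne\xi_j$.

### 2.2 Models and explanations

A *tree of depth $k$* is a function $[p]^d\to[-1,1]$ that can be computed by reading at most $k$ coordinates adaptively. A *forest of depth $k$* is a convex combination of such trees.

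The cell averages of a bounded CART tree or random forest form a forest in this sense, even if its thresholds are not bin boundaries. To see this, draw one representative value for each bin of each feature. The model evaluated at the representatives is a forest on $[p]^d$, and its expectation is the cell average.

**Definition 1 (Anchor).** Let $Y$ be uniform on $[p]^d$. For $S\subseteq[d]$ set
$$
\Delta_f(\xi,S)=\mathbb E\big[\,|f(Y)-f(\xi)|\ \big|\ Y_S=\xi_S\big].
$$
We call $S$ an *$\varepsilon$-anchor* if $\Delta_f(\xi,S)\le\varepsilon$.

**Definition 2 (Linear method).** A linear method assigns to each instance a linear map $f\mapsto\phi(f)\in\mathbb R^d$. The map may be random, provided its law does not depend on $f$. Features are ranked by decreasing $|\phi_j(f)|$, with ties broken by index. The first $K$ of them form the set $\mathrm{Top}_K$.

The limit (1) is a linear method. So is finite-sample LIME without feature selection, for any sampling scheme, weights and ridge penalty. So are Kernel SHAP, interventional and conditional Shapley values, Banzhaf values and occlusion.

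## 3. Main results: the optimal length of a linear explanation

### 3.1 A lower bound for every linear method

**Theorem 1 (Linearity forces long lists).** *Let $p$ be even and $\eta\in(0,1)$. There is $c=c(\eta)>0$ such that, for all large $k$ and all $d\ge e^{\sqrt k}$, some random tree $f$ of depth $k$ has the following property. For every $\xi$, every linear map $\phi$ and every $K\le e^{c\sqrt k}$, with probability at least $1-\eta$,*
$$
\Delta_f(\xi,S)\ge\tfrac1{12}\qquad\text{for all }S\subseteq\mathrm{Top}_K .
$$

The law of the tree depends neither on the method nor on $\xi$. By averaging, for every linear method and every distribution of instances, one fixed tree defeats the method with probability at least $1-\eta$.

### 3.2 A matching guarantee for Tabular LIME

Set $\delta=\sqrt{(\log k)/k}$ and $\sigma=k^{-10}$. Draw independent $U_{j,c}$ uniformly from $[-1,1]$. The *jittered weights* are given by
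$$
\mu_j(c)=\frac\delta p+\sigma U_{j,c}\quad(c\ne\xi_j),\qquad \mu_j(\xi_j)=1-\sum_{c\ne\xi_j}\mu_j(c).\tag{2}
$$
For $\sigma=0$ these are the default weights with $\nu^2\sim1/\log k$.

**Theorem 2 (Jittered Tabular LIME).** *Let $p\ge2$ and $\varepsilon,\eta\in(0,1)$. There is $C=C(p,\varepsilon,\eta)$ such that the following holds for all large $k$, all $d$ and every forest $f$ of depth $k$. Rank the features by (1) with the weights (2), and let*
$$
K=\big\lceil\exp(C\sqrt k\,\log^{3/2}k)\big\rceil .
$$
*With probability at least $1-\eta$ over a uniform $\xi$ and the jitter, $\mathrm{Top}_K$ contains an $\varepsilon$-anchor of size at most $Ck$. This anchor is the decision path of $\xi$ in a surrogate tree that depends only on $f,\varepsilon,\eta$.*

**Corollary 3 (Optimal length).** *Fix an even $p$, $\varepsilon\in(0,1/12)$ and $\eta\in(0,1)$. Let $K^*(k)$ be the least $K$ such that, in every dimension, some linear method has the following property: for every forest of depth $k$, $\mathrm{Top}_K$ contains an $\varepsilon$-anchor with probability at least $1-\eta$ at a uniform instance. Then, for large $k$,*
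$$
c\sqrt k\ \le\ \log K^*(k)\ \le\ C\sqrt k\,\log^{3/2}k .
$$
*The same holds for single trees.*

For the lower bound, apply Theorem 1 with a failure probability smaller than $1-\eta$.

**Direct consequences.** No choice of weights removes the artifacts, and neither does replacing LIME by SHAP or drawing more samples. The obstruction is linearity itself. Within the linear class, little can be gained by leaving Tabular LIME. In terms of dimension, the transition is at depth about $\log^2d$. That depth forces lists of length $d^c$, while depth $(\log d)^{2-\alpha}$ with fixed $\alpha>0$ allows length $d^{o(1)}$.

**Limitations.** The results are asymptotic and the constants are poor. The hard trees are constructed, not trained. Theorem 2 places an anchor inside the list but does not single it out. Nor does it say that the whole list is an anchor, since $\Delta_f$ is not monotone in $S$.

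### 3.3 Outline of the proofs

The hard tree first reads an *address* made of $R\asymp\sqrt k$ parities, of lengths $1,2,\dots,R$. The address selects a private *block* of $R^2$ features, and the output depends on a vote in that block. Every anchor must contain more than half of the block. At a typical instance, however, changing the vote takes order $R$ flips.

A method with few perturbations therefore never changes the vote, and one with many perturbations destroys the address. Signed, oscillating weights could escape this dilemma, but the varying parity lengths damp every frequency that is not very low. Lemma 6 shows, using harmonic analysis on the symmetric group, that *every* linear functional gets only an $e^{-cR}$ share of its norm from a block feature.

We then add $e^{cR}$ *decoy* features, each read only in rare cells, which outrank the block. A few Gaussian terms mask the effect of one feature on the scores of the others. This is why no dummy or symmetry axiom is needed.

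For Theorem 2, we approximate the forest by a tree that reads only influential features. Reverse hypercontractivity shows that the perturbations reach a point where such a feature matters, with probability $e^{-O(\sqrt{k\log k})}$. The jitter prevents these contributions from cancelling. Since $\sum_j|\beta_j^f|\le2k$, a lower bound on a coefficient gives an upper bound on its rank.

## 4. Default weights and finite samples

### 4.1 Default weights

For even $p$, let $z_j=1$ if $b_j>p/2$ and $z_j=-1$ otherwise.

**Proposition 4 (Exact cancellation).** *Let $p$ be even and $d>3m$. There is a tree of depth $3m$ such that, for a fraction $1-4^{-m}$ of instances and every bandwidth, the coefficients (1) with default weights give $\Delta_f(\xi,S)\ge1/2$ for all $S\subseteq\mathrm{Top}_{d-3m}$.*

*Proof.* The function $G=(z_1z_2+z_1z_3+z_2z_3-1)/2$ is $1$ if the three signs agree and $-1$ otherwise. Let $f$ be the product of $m$ copies of $G$ on disjoint triples, placed on the last $3m$ features.

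Let $z^\star$ be the signs of $\xi$. With default weights, $\mathbb E_\mu z_j=\rho z_j^\star$ for a common $\rho$. The coefficient of $z_1$ in $G$ is $(z_2+z_3)/2$, so the first feature of a triple has coefficient zero whenever the other two have opposite signs. Hence, in a triple whose signs disagree, both majority features have coefficient zero. They are ranked after all $d-3m$ unused features.

Such a triple exists with probability $1-4^{-m}$. Given at most one of its features, its factor has mean $-1/2$. So the conditional mean of $f$ has modulus at most $1/2$, and $\Delta_f\ge1/2$. ∎

The same holds for Shapley values with uniform background, since they integrate these expected derivatives over $\rho\in[0,1]$ (Owen, 1972).

### 4.2 Non-linear surrogates

The Lasso, forward selection and tree surrogates are not linear in the model. They still draw all their perturbed examples in advance.

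**Theorem 5 (One batch of samples).** *Let $p$ be even and $\eta\in(0,1)$. There is $c>0$ such that, for all large $k$ and all $d\ge k$, some random tree of depth $k$ has the following property. Fix $\xi$ and any procedure that evaluates the model at $e^{c\sqrt k}$ points or fewer, chosen before any value is seen, and returns at most $cd$ features. With probability at least $1-\eta$, every subset $S$ of its output has $\Delta_f(\xi,S)\ge1/12$.*

*Conversely, one batch of $\exp(O(\sqrt k\log^{3/2}k))\log(2d)$ evaluations yields a list with the guarantee of Theorem 2.*

## 5. Conclusion: strengths and weaknesses of linearity

Linearity lets one explain a forest tree by tree. Its cost is a list of length $\exp(k^{1/2+o(1)})$ where $O(k)$ features would do. The weights matter up to that point: jittered weights reach the optimal exponent, and default weights admit no dimension-free bound. Shorter lists require giving up linearity, and fewer samples require adaptive sampling. It remains open to close the logarithmic gap, and to find conditions on trained forests under which linear rankings are short.

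# Appendix

Appendix A proves two lemmas on linear functionals. Appendices B, C and D prove Theorems 1, 2 and 5.

## A. Linear functionals on a window

Let $R$ be a large integer and $L=8R^2$. A *window* is a set of $L$ coordinates. On $\{\pm1\}^L$, write $\chi_A(z)=\prod_{i\in A}z_i$ and $g=\sum_A\hat g(A)\chi_A$. With independent standard Gaussians $\zeta_A$, define the random function
$$
\Gamma=\sum_{A\subseteq[L]}\Big((L+1)\tbinom L{|A|}\Big)^{-1/2}\zeta_A\,\chi_A .
$$
For a linear functional $\ell$ on functions on $\{\pm1\}^L$, set
$$
\|\ell\|_*^2=\mathbb E\,\ell(\Gamma)^2=\frac1{L+1}\sum_A\tbinom L{|A|}^{-1}\ell(\chi_A)^2 .
$$
Evaluation at a point has norm $1$. In particular $\mathbb P(\max|\Gamma|>L)\le2^{L+1}e^{-L^2/2}=o(1)$.

### A.1 Hidden blocks

Let $V_1,\dots,V_R,B$ be disjoint subsets of $[L]$ with $|V_l|=l$ and $|B|\le R^2$. Let $q:\{\pm1\}^B\to[-1,1]$. For a uniform $x\in\{\pm1\}^B$, put
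$$
q_x(z)=q\big((x_iz_i)_{i\in B}\big),\qquad g_x=q_x\prod_{l=1}^R\frac{1+\chi_{V_l}}2 .
$$
Let $g_{x,\iota}$ be $g_x$ with its coordinates relabelled by an independent uniform permutation $\iota$ of $[L]$. Let $\mathcal E$ be the event that $q_x$ vanishes at every point of $\{\pm1\}^B$ with at most $\gamma R$ negative coordinates.

**Lemma 6 (Hidden blocks).** *For each $\gamma\in(0,1)$ there is $c_0\in(0,1)$ such that, for all large $R$ and all $q$ and $\ell$,*
$$
\mathbb E\big[1_{\mathcal E}\,\ell(g_{x,\iota})^2\big]\le e^{-c_0R}\|\ell\|_*^2 .
$$

*Proof.* **Step 1: averaging over $\iota$.** We use the following standard facts (Diaconis, 1988; Filmus, 2016). For $m\le L/2$, the real functions on $m$-subsets of $[L]$ form an orthogonal sum $E_0\oplus\dots\oplus E_m$ of inequivalent, absolutely irreducible representations of the symmetric group. For distinct $a_1,b_1,\dots,a_t,b_t$, the space $E_t$ contains
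$$
\psi(A)=\prod_{s=1}^t\big(1_{a_s\in A}-1_{b_s\in A}\big).
$$
Averaging over the sets $A'$ with $|A\setminus A'|=i$ acts on $E_t$ as a scalar $\omega_t(i)\in[-1,1]$. The orthogonal projection $P_t$ onto $E_t$ has kernel $\binom Lm^{-1}(\dim E_t)\,\omega_t(|A\setminus A'|)$.

Let $v_m$ be the restriction of $\hat g_x$ to $m$-subsets. It vanishes for $m>2R^2$. For any function $\lambda$ on $m$-subsets, Schur orthogonality gives
$$
\mathbb E_\iota\langle\lambda,\iota v_m\rangle^2=\sum_t\frac{\|P_t\lambda\|^2\|P_tv_m\|^2}{\dim E_t}=\tbinom Lm^{-1}\sum_t\|P_t\lambda\|^2\,Q_{m,t},\tag{3}
$$
where
$$
Q_{m,t}=\sum_{A,A'}v_m(A)\,v_m(A')\,\omega_t(|A\setminus A'|)\ge0 .
$$
Take $\lambda(A)=\ell(\chi_A)$ and apply Cauchy–Schwarz over $m$. This gives
$$
\mathbb E[1_{\mathcal E}\,\ell(g_{x,\iota})^2]\le(L+1)^2\|\ell\|_*^2\max_{t\le m\le2R^2}\mathbb E[1_{\mathcal E}Q_{m,t}].
$$
It suffices to show that this maximum is $e^{-\Omega(R)}$.

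**Step 2: partial sums.** For $T\subseteq[L]$ let $D_m(T)=\sum_{A\supseteq T}v_m(A)$. We claim that, for some $c_1=c_1(\gamma)>0$,
$$
\mathbb E[1_{\mathcal E}D_m(T)^2]\le e^{-c_1R}\qquad\text{whenever }|T|\le\gamma R/2.\tag{4}
$$
We may assume $T\subseteq B\cup\bigcup_lV_l$, since otherwise $D_m(T)=0$. Then $D_m(T)$ is the coefficient of $\rho^m$ in $W(\rho)G(\rho)$, where
$$
W(\rho)=\prod_{V_l\cap T\ne\emptyset}\frac{\rho^l}2\prod_{V_l\cap T=\emptyset}\frac{1+\rho^l}2,\qquad
G(\rho)=\sum_{T\cap B\subseteq C\subseteq B}\hat q(C)\chi_C(x)\rho^{|C|}.
$$
So $|D_m(T)|\le\max_{|\theta|\le\pi}|(WG)(e^{i\theta})|$. Write $\|G\|$ for the maximum of $|G|$ on the unit circle. Cauchy–Schwarz and Parseval give $\mathbb E\|G\|^2\le R^2+1$.

*Low frequencies.* The multilinear extension of $q_x$ is $\sum_{z'}q_x(z')\prod_{i\in B}(1+z'_iz_i)/2$. On $\mathcal E$, each nonzero term has more than $\gamma R$ factors $1-z_i$. Up to a power of $\rho$, $G$ is the derivative of this extension in the variables $T\cap B$, evaluated at $(\rho,\dots,\rho)$. Hence $G$ has a zero of order at least $s=\lfloor\gamma R/2\rfloor$ at $\rho=1$.

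Since $\deg G\le R^2$, Bernstein's inequality bounds the $s$-th derivative of $\theta\mapsto G(e^{i\theta})$ by $R^{2s}\|G\|$. For $|\theta|\le\gamma/(20R)$, Taylor's formula then gives
$$
|G(e^{i\theta})|\le(eR^2|\theta|/s)^s\|G\|\le e^{-s}\|G\| .
$$
Also $|W|\le1$ on the circle.

*Other frequencies.* The $l$-th factor of $W(e^{i\theta})$ has modulus $1/2$ or $|\cos(l\theta/2)|$. Both are at most $\exp(-\frac12\sin^2(l\theta/2))$. Moreover,
$$
\sum_{l=1}^R\sin^2\frac{l\theta}2=\frac{2R+1}4\left(1-\frac{\sin((2R+1)\theta/2)}{(2R+1)\sin(\theta/2)}\right).
$$
For $2\pi/(2R+1)\le|\theta|\le\pi$, the last ratio is at most $1/2$. For smaller $|\theta|$ it equals $(\sin u)/u+o(1)$ uniformly, with $u=(2R+1)\theta/2$. So it is bounded away from $1$ when $|\theta|\ge\gamma/(20R)$, and there $|W|\le e^{-\Omega(R)}$. This proves (4).

Set $t_0=\lfloor R\min(\gamma/2,c_1/16)\rfloor$.

**Step 3: $t<t_0$ and $m\ge R^2/16$.** Apply (3) with $\lambda=\psi$. Considering only sets that contain every $a_s$ and no $b_s$, we get
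$$
\tbinom Lm^{-1}\|\psi\|^2\ge\Big(\frac{m-t}L\cdot\frac{L-m-t}L\Big)^t\ge512^{-t}.
$$
Expanding $\psi$ shows that $\langle\psi,\iota v_m\rangle$ is a signed sum of $2^t$ terms $D_m(T)$ with $|T|=t$. By (4),
$$
\mathbb E[1_{\mathcal E}Q_{m,t}]\le512^t\,4^t\,e^{-c_1R}\le e^{-c_1R/2}.
$$

**Step 4: the remaining cases.** Let $I,I'$ be independent uniform subsets of $[R]$, and let $V_I=\bigcup_{l\in I}V_l$. The nonzero coefficients of $g_x$ are $\hat g_x(V_I\cup C)=2^{-R}\hat q(C)\chi_C(x)$. Averaging over $x$ gives
$$
\mathbb E\,Q_{m,t}=\sum_C\hat q(C)^2\ \mathbb E\Big[1_{|V_I|=|V_{I'}|=m-|C|}\ \omega_t(|V_I\setminus V_{I'}|)\Big].
$$
The variable $|V_I\setminus V_{I'}|$ is a sum of independent terms in $\{0,l\}$, with mean at least $R^2/8$. By Hoeffding's inequality it is below $R^2/16$ with probability at most $e^{-R/128}$. Since $\sum_C\hat q(C)^2\le1$, this settles the case $m<R^2/16$.

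It remains to bound $\omega_t(i)$ for $t\ge t_0$ and $R^2/16\le i\le m$. Fix an $m$-set $A$, and choose $a_s\in A$ and $b_s\notin A$. Then $\omega_t(i)=\mathbb E\psi(A')$, where $A'$ is uniform subject to $|A\setminus A'|=i$. Reveal the membership of the first $t_0$ pairs in turn. Given the past, both members of the next pair lie outside $A'$ with probability at least
$$
\frac{i-t_0}m\Big(1-\frac i{L-m-t_0}\Big)\ge\frac1{128},
$$
and in that case $\psi(A')=0$. Hence $|\omega_t(i)|\le(127/128)^{t_0}$, which completes the proof. ∎

### A.2 Decoys

Let $2\le N\le2^L$. Put $\bar\Gamma=\Gamma/(2L)$ if $\max|\Gamma|\le L$, and $\bar\Gamma=0$ otherwise. A *decoy* is a random function $h:\{\pm1\}^L\to\{-1,0,1\}$ whose values are independent given $\Gamma$, with
$$
\mathbb P\big(h(z)=\pm1\mid\Gamma\big)=\frac{1\pm\bar\Gamma(z)}{2N}.
$$
The laws of $\Gamma$ and $h$ are invariant under negation, and under permutations and sign changes of the coordinates.

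Write $\ell(g)=\sum_za_zg(z)$. Call the $N$ points with largest $|a_z|$ *heavy*, breaking ties by a fixed rule. Let $\ell^\circ$ be $\ell$ with the heavy terms removed.

**Lemma 7 (Decoys).** *For large $R$ and every $\ell$,*
$$
\mathbb E\,\ell(h)^2\le\frac{L+2}N\|\ell\|_*^2
\qquad\text{and}\qquad
\mathbb P\Big(|\ell(h)|\ge\frac{\|\ell^\circ\|_*}{4LN}\Big)\ge10^{-3}.
$$

*Proof.* Given $\Gamma$, the variable $\ell(h)$ has mean $\ell(\bar\Gamma)/N$ and variance at most $\sum_za_z^2/N$. By Parseval, $\sum_za_z^2=2^{-L}\sum_A\ell(\chi_A)^2\le(L+1)\|\ell\|_*^2$. This gives the first bound.

Let $u=|\ell^\circ(\bar\Gamma)|/N$. Since $\ell^\circ(\Gamma)$ is Gaussian, $u\ge\|\ell^\circ\|_*/(2LN)$ with probability at least $1/4$. It now suffices to show that, given $\Gamma$, we have $|\ell(h)|\ge u/2$ with probability at least $1/200$. Let $a$ be the smallest $|a_z|$ over the heavy points.

Suppose $a\ge u$. With probability at least $1/2$, $h$ is nonzero at some heavy point. Condition on the support of $h$ and on its values away from that point. One of the two possible signs gives $|\ell(h)|\ge a$, and each sign has probability at least $1/4$.

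Suppose $a<u$. The variable $X=\ell^\circ(h)$ is a sum of independent terms bounded by $u$, and $|\mathbb EX|=u$. If $v$ is its variance, then
$$
\mathbb EX^4\le8(u^4+3v^2+4u^2v)\le24(\mathbb EX^2)^2 .
$$
By the Paley–Zygmund inequality, $|X|\ge u/2$ with probability at least $3/128$. Independently, $h$ vanishes at all heavy points with probability at least $1/4$. The product exceeds $1/200$. ∎

## B. Proof of Theorem 1

### B.1 The core tree

All trees in this section depend only on the signs $z_j$ of Section 4.1. We describe them on $d$ *slots*, which are then assigned to features at random.

Take disjoint sets of slots $V_1,\dots,V_R$ with $|V_l|=l$ and union $V$. For each $a\in\{\pm1\}^R$, take a further block $B_a$ of $R^2$ slots. For $u\in\{\pm1\}^{R^2}$ with $|u|$ negative entries, define the striped vote
$$
\mathrm{str}(u)=(-1)^{\lfloor|u|/s\rfloor},\qquad s=\lfloor R/10\rfloor .
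$$
With the address $a(y)=(\chi_{V_l}(y))_{l\le R}$, set
$$
F_0(y)=\tfrac12\chi_V(y)+\tfrac14\,\mathrm{str}(y_{B_{a(y)}}).
$$
Draw a uniform bijection $\iota$ from slots to features, and independent uniform signs $x_i$. Put $f_0(z)=F_0((x_iz_{\iota(i)})_i)$.

The laws of our random trees are invariant under sign changes of the features. We may therefore assume that all signs of $\xi$ are $+1$. We condition on $x_V$, which fixes the *active block* $B^\star=B_{a(x)}$.

Let $\gamma=\eta/120$, and let $c_0$ be given by Lemma 6. Let $\mathcal E^\star$ be the event that $\mathrm{str}$ is constant within Hamming distance $\gamma R+1$ of $x_{B^\star}$.

**Lemma 8 (The active block).** *For large $R$:*

*(a) $\mathbb P(\mathcal E^\star)\ge1-\eta/4$.*

*(b) If $\|f-f_0\|_\infty\le1/8$ and $S$ contains at most half of $\iota(B^\star)$, then $\Delta_f(\xi,S)\ge1/12$.*

*Proof.* The mass function $P$ of $\mathrm{Bin}(m,1/2)$ is unimodal and at most $m^{-1/2}$. Hence $\sum_i|P(i+1)-P(i)|\le2m^{-1/2}$.

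(a) It follows that each residue of $|x_{B^\star}|$ modulo $s$ has probability at most $1/s+2/R\le13/R$. At most $2(\gamma R+1)$ residues violate $\mathcal E^\star$. Their total probability is at most $30\gamma$.

(b) Suppose $S$ misses a feature of $\iota(V)$. Then the parity term changes sign with probability $1/2$, and in that case $f$ moves by at least $1-\frac12-\frac14=\frac14$.

Otherwise the address is fixed and $m\ge R^2/2$ features of the active block are free. Shifting $|u|$ by $s$ reverses $\mathrm{str}$, so its conditional mean has modulus at most $sm^{-1/2}<1/3$. The vote therefore changes with probability at least $1/3$, and then $f$ moves by at least $\frac12-\frac14=\frac14$. ∎

### B.2 The random tree

Choose
$$
M=\lceil32/\eta\rceil,\quad H=\lceil64000M/\eta\rceil,\quad M'=\lceil64H(M+1)/\eta\rceil,\quad N=\lfloor e^{c_0R/8}\rfloor .
$$
Reserve the following further slots, all disjoint: a set $J$ of $N$ slots, windows $W_1,\dots,W_M$ and $W'_1,\dots,W'_{M'}$, single slots $u_1,\dots,u_{M'}$, and $L$ spare slots. For large $R$, at most $e^R$ slots are used in all.

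For $i\in J$, draw a decoy $h_i$ and a uniform index $m(i)\in[M]$. Draw copies $\Gamma_1,\dots,\Gamma_{M'}$ of $\Gamma$. All these choices are independent. With $\kappa=1/(16M'L)$, define
$$
f=f_0+\frac1{16L}\sum_{i\in J}z_{\iota(i)}\,h_i\big(z_{\iota(W_{m(i)})}\big)+\kappa\sum_{m=1}^{M'}z_{\iota(u_m)}\,\Gamma_m\big(z_{\iota(W'_m)}\big).\tag{5}
$$

At each of the $2^{ML}$ configurations of the decoy windows, the number of nonzero decoys is $\mathrm{Bin}(N,1/N)$. It exceeds $L$ with probability at most $1/L!$. So, with probability $1-o(1)$, at most $L$ decoys are nonzero at every point and every $\max|\Gamma_m|$ is at most $L$. Call $f$ *valid* in that case.

A valid $f$ satisfies $\|f-f_0\|_\infty\le1/8$. It is a tree of depth at most
$$
2R^2+(M+1)L+M'(L+1)\le C_1R^2,
$$
where $C_1\ge1$ depends only on $\eta$. We take $R=\lfloor\sqrt{k/C_1}\rfloor$ and $K=\lfloor\sqrt N\rfloor$, and condition on validity only at the end.

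### B.3 A feature of the active block is rarely listed

**Lemma 9.** *For large $R$ and every $i_0\in B^\star$, we have $\mathbb P(\mathcal E^\star,\ \iota(i_0)\in\mathrm{Top}_K)\le\eta/8$.*

*Proof.* Fix distinct $i_1,\dots,i_H\in J$, and put $j_t=\iota(i_t)$ for $0\le t\le H$. Let $\Phi=(\phi_{j_0},\dots,\phi_{j_H})$ and $\Phi'=(\phi_{j_1},\dots,\phi_{j_H})$. Say that $j_0$ *wins* for a vector of $H+1$ scores if it is ranked first among $j_0,\dots,j_H$. The slots of $J$ are exchangeable, so
$$
\mathbb P(\mathcal E^\star,\ j_0\in\mathrm{Top}_K)\le\mathbb P\big(\mathcal E^\star,\ j_0\text{ wins for }\Phi(f)\big)+HK/N.\tag{6}
$$

Write $f=f^-+z_{j_0}g$, where neither $f^-$ nor $g$ depends on $z_{j_0}$. Complete $V\cup(B^\star\setminus\{i_0\})$ to a window $W_0$ with spare slots. Given the set $\iota(W_0)$, the function $g$ is $\pm\frac14g_{x,\iota}$ in the notation of Lemma 6. Here $q$ is the coefficient of $y_{i_0}$ in $\mathrm{str}$, which takes values in $\{-1,0,1\}$. The event $\mathcal E^\star$ implies $\mathcal E$.

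**Step 1: a comparison model.** Let $\tilde g$ be $1/(16L)$ times a fresh decoy, placed on a uniformly chosen window among $\iota(W_1),\dots,\iota(W_M)$. Set $\tilde f=f^-+z_{j_0}\tilde g$. In $\tilde f$ the slots $i_0,\dots,i_H$ are exchangeable. Hence
$$
\mathbb P\big(j_0\text{ wins for }\Phi(\tilde f)\big)=\frac1{H+1}.\tag{7}
$$

**Step 2: the Gaussian terms dominate the cross effects.** For a feature $j$ and a window $W$ of features, let $\Sigma(j,W)$ be the $H\times H$ covariance matrix of $\Phi'(z_j\Gamma(z_W))$ over $\Gamma$. Set
$$
\Sigma=\sum_{m=1}^{M'}\Sigma\big(\iota(u_m),\iota(W'_m)\big).
$$
Fix $0\le m\le M$ and let $\Sigma_0=\Sigma(j_0,\iota(W_m))$. Given $j_1,\dots,j_H$, the matrix $\Sigma_0$ is exchangeable with the $M'$ summands of $\Sigma$. Writing $+$ for the pseudo-inverse, we get
$$
\mathbb E\,\mathrm{tr}\big((\Sigma+\Sigma_0)^+\Sigma_0\big)\le\frac H{M'+1}.
$$
When this trace is at most $1/2$, we have $\Sigma_0\preceq(\Sigma+\Sigma_0)/2$, that is, $\Sigma_0\preceq\Sigma$. Let $\mathcal D$ be the event that $\Sigma(j_0,\iota(W_m))\preceq\Sigma$ for all $0\le m\le M$. By Markov's inequality, $\mathbb P(\mathcal D^c)\le2H(M+1)/M'\le\eta/32$.

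**Step 3: reduction to one score.** The last sum in (5) contributes $\kappa\mathsf A\zeta$ to $\Phi(f^-)$, where $\zeta$ is a standard Gaussian vector. The matrix $\mathsf A$ has a first row $\mathsf A_0$, and its remaining rows $\mathsf A'$ satisfy $\mathsf A'\mathsf A'^\top=\Sigma$. For a function $w$ not depending on $z_{j_0}$, define
$$
v(w)=\Phi'(z_{j_0}w),\qquad\theta(w)=\mathsf A'^\top\Sigma^+v(w),\qquad\ell(w)=\phi_{j_0}(z_{j_0}w)-\mathsf A_0\theta(w).
$$
The linear functional $\ell$ depends on $\iota$ only through $j_0,\dots,j_H$ and the positions of the Gaussian terms. Let $e_0$ be the first basis vector. If $v(w)$ lies in the range of $\Sigma$, then
$$
\Phi(z_{j_0}w)=\mathsf A\theta(w)+\ell(w)e_0,\qquad\|\theta(w)\|^2=v(w)^\top\Sigma^+v(w).
$$

Condition on $j_0,\dots,j_H$, on the positions of the Gaussian terms and on the sets $\iota(W_0),\dots,\iota(W_M)$, and suppose $\mathcal D$ holds. Apply Lemmas 6 and 7 to every linear combination of the coordinates of $v$. This gives
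$$
\mathbb E\big[1_{\mathcal E^\star}v(g)v(g)^\top\big]\preceq e^{-c_0R}\,\Sigma,\qquad
\mathbb E\big[v(\tilde g)v(\tilde g)^\top\big]\preceq\frac{L+2}N\,\Sigma .
$$
So $v(\tilde g)$, and $v(g)$ on $\mathcal E^\star$, lie almost surely in the range of $\Sigma$. Moreover $\mathbb E[1_{\mathcal E^\star}\|\theta(g)\|]$ and $\mathbb E\|\theta(\tilde g)\|$ are $e^{-\Omega(R)}$.

Shifting $\zeta$ by $\theta/\kappa$ changes its law by at most $\|\theta\|/\kappa$ in total variation, and $1/\kappa=O(R^2)$. The functions $g,\tilde g$ and the events $\mathcal D,\mathcal E^\star$ do not depend on $\zeta$. Let $\mathcal F(u)$ be the event that $j_0$ wins for $\Phi(f^-)+ue_0$. We obtain
$$
\mathbb P\big(\mathcal E^\star,\mathcal D,\ j_0\text{ wins for }\Phi(f)\big)\le\mathbb P\big(\mathcal E^\star,\mathcal D,\mathcal F(\ell(g))\big)+o(1),\tag{8}
$$
and, using (7),
$$
\mathbb P\big(\mathcal D,\mathcal F(\ell(\tilde g))\big)\le\frac1{H+1}+o(1).\tag{9}
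$$

**Step 4: the decoy does at least as well.** For $0\le m\le M$, restrict $\ell$ to functions on $\iota(W_m)$, remove its heavy points, and let $\Lambda_m$ be the norm $\|\cdot\|_*$ of the result. Given the positions that determine $\ell$, the $\Lambda_m$ are exchangeable. So $\Lambda_0\le\Lambda:=\max_{m\ge1}\Lambda_m$, except with probability at most $1/(M+1)$.

Apply Lemma 6 to the $N$ heavy point evaluations on $\iota(W_0)$. The probability that $\mathcal E^\star$ holds and $g$ is nonzero at one of these points is at most $Ne^{-c_0R}$. Apply Lemma 6 and Markov's inequality to the remaining functional. We find that the event
$$
\mathcal G=\{|\ell(g)|\le e^{-c_0R/4}\Lambda\}
$$
satisfies $\mathbb P(\mathcal E^\star\setminus\mathcal G)\le\eta/32+o(1)$.

Now condition on everything except $\tilde g$. By Lemma 7 and the symmetry of the decoy, with probability at least $1/(2000M)$ we have both
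$$
|\ell(\tilde g)|\ge\frac\Lambda{64L^2N}\ge e^{-c_0R/4}\Lambda
\qquad\text{and}\qquad
\ell(\tilde g)\,\phi_{j_0}(f^-)\ge0 .
$$
On $\mathcal G$ this gives $|\phi_{j_0}(f^-)+\ell(\tilde g)|\ge|\phi_{j_0}(f^-)+\ell(g)|$, so that $\mathcal F(\ell(g))$ implies $\mathcal F(\ell(\tilde g))$. By (9),
$$
\mathbb P\big(\mathcal D,\mathcal G,\mathcal F(\ell(g))\big)\le\frac{2000M}{H+1}+o(1)\le\frac\eta{32}+o(1).
$$
Together with (6) and (8), this bounds the probability in the lemma by $3\eta/32+o(1)$. All the $o(1)$ terms are uniform in $\phi$ and $d$. ∎

### B.4 End of the proof

By Lemma 9 and Markov's inequality, the probability that $\mathcal E^\star$ holds and $\mathrm{Top}_K$ contains more than half of $\iota(B^\star)$ is at most $\eta/4$. By Lemma 8(a), $\mathrm{Top}_K$ therefore contains at most half of $\iota(B^\star)$ with probability at least $1-\eta/2$.

Conditioning on validity leaves probability at least $1-\eta$ for large $R$, and Lemma 8(b) applies to every subset of $\mathrm{Top}_K$. Since $K\ge e^{c\sqrt k}$ for some $c=c(\eta)>0$, Theorem 1 follows. ∎

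## C. Proof of Theorem 2

We use two published inequalities.

**Reverse hypercontractivity** (Mossel et al., 2013, Corollary 1.9 and Theorem 1.14). Let $X$ be uniform on a finite product space. Obtain $X'$ by resampling each coordinate independently with probability $\delta$. If $A$ and $G$ both have measure at least $\alpha$, then $\mathbb P(X\in A,X'\in G)\ge\alpha^{4/\delta}$.

**Anti-concentration** (Carbery and Wright, 2001, Theorem 8). Let $P$ be a nonzero polynomial of degree at most $D$ in a vector uniform on a cube. Then $\mathbb P(|P|\le\alpha\|P\|_2)\le C_0D\alpha^{1/D}$, where $C_0$ is an absolute constant.

Write $y^{j\to c}$ for $y$ with coordinate $j$ set to $c$. Let $\mathrm{osc}_j(y)=\max_{c,c'}|f(y^{j\to c})-f(y^{j\to c'})|$. Let $\mu^0$ be the measure (2) with $\sigma=0$. It is the law of $\xi$ after each coordinate is resampled with probability $\delta$.

### C.1 A surrogate tree

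The next lemma adapts the pruning argument of Blanc, Lange, Qiao and Tan (2022).

**Lemma 10 (Influential nodes).** *Let $f$ be a forest of depth $k$, let $m\ge1$ be an integer and let $\tau>0$. There is a tree $t$ of depth $mk$ with $\mathbb E|f(Y)-t(Y)|\le m^{-1/2}+\tau mk$ such that every node $v$ reading a feature $j$ satisfies*
$$
\mathbb E[\mathrm{osc}_j(Y)\mid Y\text{ reaches }v]\ge\tau .
$$

*Proof.* The average of $m$ trees sampled from the forest is a tree of depth $mk$, and its expected error is at most $m^{-1/2}$. Consider trees of depth $mk$ that never read a feature twice on a path. Among them, let $t$ minimize
$$
\mathbb E|f(Y)-t(Y)|+\tau\,\mathbb E[\text{length of the path of }Y].
$$
A minimizer exists by compactness, and it satisfies the error bound.

Replace the subtree at $v$ by that of a uniformly chosen child. Given that $Y$ reaches $v$, the expected path length drops by $1$. By the triangle inequality, the expected error grows by at most the conditional mean of $\mathrm{osc}_j$. Minimality gives the claim. ∎

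### C.2 The jitter prevents cancellation

**Lemma 11 (No cancellation).** *Let $g$ be a difference of two forests of depth $k$. Let $r=r(k)$ be an integer with $\delta k\le r=o(k)$. Suppose $\mathbb E_{\mu^0}g^2\ge e^{-r}$. Then, for large $k$, $|\mathbb E_\mu g|\ge k^{-611r}$ with probability at least $1-k^{-2}$ over the jitter.*

*Proof.* For $c\ne\xi_i$ put $e_{i,c}=1_{y_i=c}-\delta/p$. Expand
$$
g=\sum_Tc_T\prod_{(i,c)\in T}e_{i,c},
$$
where $T$ ranges over sets of such pairs with distinct $i$. Then
$$
\mathbb E_\mu g=P(U):=\sum_Tc_T\,\sigma^{|T|}\prod_{(i,c)\in T}U_{i,c}.
$$
We have
$$
|c_T|\le2^{|T|+1},\qquad\sum_{|T|=s}|c_T|\le2(2p)^s\tbinom ks.\tag{10}
$$
The first bound holds because $c_T$ is the $\mu^0$-mean of an iterated difference of $g$.

For the second, write a tree with root $i$ as $\sum_c1_{y_i=c}\,t_c$, where the subtrees $t_c$ do not read $i$. Expand the $p$ indicators in the $e_{i,c}$. Their constant terms are positive and sum to $1$, and their other coefficients have total modulus $2(p-1)$. By induction on the depth, $\sum_T|c_T|u^{|T|}$ is dominated coefficientwise by $(1+2pu)^k$ for a tree. Convexity gives (10).

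Under $\mu^0$, the covariance matrix of $(e_{i,c})_c$ is at most $(\delta/p)I$. Hence $\mathbb E_{\mu^0}g^2\le\sum_T(\delta/p)^{|T|}c_T^2$. By (10), the sets of size $s$ contribute at most
$$
4(4\delta)^s\tbinom ks\le4(4er/s)^s,
$$
which is at most $4e^{-s}$ for $s>30r$. It follows that $\sum_{|T|\le30r}c_T^2\ge e^{-r}/2$.

Let $D=100r$, and let $P_D$ be the part of $P$ of degree at most $D$. The monomials in $U$ are orthogonal, so
$$
\|P_D\|_2^2\ge\tfrac12(\sigma^2/3)^{30r}e^{-r}\ge k^{-620r}.
$$
Apply anti-concentration with $\alpha=k^{-3D}$. It gives $|P_D|\ge k^{-610r}$, except with probability $C_0Dk^{-3}\le k^{-2}$. Finally, (10) gives
$$
|P-P_D|\le2\sum_{s>D}(2pk\sigma)^s\le k^{-800r}.\qquad∎
$$

### C.3 End of the proof

Apply Lemma 10 with $m=\lceil(16/(\varepsilon\eta))^2\rceil$ and $\tau=\varepsilon\eta/(16mk)$. Let $S(\xi)$ be the set of features on the path of $\xi$ in $t$. Resampling a uniform $\xi$ outside $S(\xi)$ gives a uniform point in the same leaf. Therefore
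$$
\mathbb E\,\Delta_f(\xi,S(\xi))\le2\,\mathbb E|f(Y)-t(Y)|\le\varepsilon\eta/4 .
$$
So $S(\xi)$ is an $\varepsilon$-anchor with probability at least $1-\eta/4$.

**The path features have large coefficients.** Fix a node $v$ reading $j$. Among the points reaching $v$, the set $G=\{\mathrm{osc}_j\ge\tau/2\}$ has relative measure at least $\tau/4\ge k^{-2}$.

Apply reverse hypercontractivity to the coordinates not read before $v$. For all but a fraction $k^{-2}$ of the instances reaching $v$, resampling those coordinates at rate $\delta$ lands in $G$ with probability at least $k^{-8/\delta}$. For such an instance,
$$
\mu^0(G)\ge(1-\delta)^{mk}k^{-8/\delta}.
$$

Put $g_{j,c}(y)=f(y^{j\to c})-f(y^{j\to\xi_j})$. On $G$ we have $\max_c|g_{j,c}|\ge\tau/4$. So some $c\ne\xi_j$, depending on $\xi$ but not on the jitter, satisfies $\mathbb E_{\mu^0}g_{j,c}^2\ge e^{-r}$. Here $r=\lceil C_2\sqrt{k\log k}\,\rceil$, and $C_2\ge1$ depends only on $p,\varepsilon,\eta$. By Lemma 11, $|\mathbb E_\mu g_{j,c}|\ge k^{-611r}$ except with probability $k^{-2}$.

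Formula (1) reads
$$
\beta_j^f=-\frac1{1-\mu_j(\xi_j)}\sum_{c'\ne\xi_j}\mu_j(c')\,\mathbb E_\mu g_{j,c'}.\tag{11}
$$
The expectations in (11) do not depend on the jitter of feature $j$. The sum is thus affine in $U_{j,c}$, with slope of modulus at least $\sigma k^{-611r}$. Except with a further probability $k^{-2}$,
$$
|\beta_j^f|\ge\beta_{\min}:=k^{-611r-12}.
$$
A path has at most $mk$ internal nodes. So every feature of $S(\xi)$ satisfies this bound, except with probability $3m/k=o(1)$.

**Few features have large coefficients.** For a tree, $g_{j,c}(y)=0$ unless the path of $y$ reads $j$. By (11), $|\beta_j^f|$ is at most twice the $\mu$-probability that $j$ is read. Hence $\sum_j|\beta_j^f|\le2k$, and this extends to forests by convexity.

At most $2k/\beta_{\min}=\exp(O(\sqrt k\log^{3/2}k))$ features can therefore reach $\beta_{\min}$. It follows that $S(\xi)\subseteq\mathrm{Top}_K$. ∎

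## D. Proof of Theorem 5

**Lower bound.** Take $R=\lfloor\sqrt{k/8}\rfloor$, so that $L\le d$. Use the core tree of Appendix B.1, with one change. Each block is now placed independently and uniformly among the features outside $\iota(V)$, with its own random signs. Blocks may overlap, and the proof of Lemma 8 is unchanged. Call this tree $f$.

Let $f'$ be obtained from $f$ by replacing the vote of the active block by its value at $\xi$. Complete the address and the active block to a uniformly placed window. Apply Lemma 6 to a point evaluation, once with $q=1_{\mathrm{str}=1}$ and once with $q=1_{\mathrm{str}=-1}$. For every fixed point $z$, this gives
$$
\mathbb P\big(\mathcal E^\star,\ f(z)\ne f'(z)\big)\le2e^{-c_0R}.
$$

Fix the randomness of the procedure, and suppose it uses at most $e^{c_0R/2}$ points. Then it returns the same list for $f$ and for $f'$, except with probability $\eta/4+o(1)$.

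Given the position of $V$, the function $f'$ is independent of the position of the active block. A list of at most $cd$ features computed from $f'$ therefore contains, in expectation, a fraction at most $cd/(d-|V|)\le2c$ of that block. It contains more than half of the block with probability at most $4c$. For small $c$, Lemma 8(b) concludes.

**Upper bound.** Draw the jitter, and then sample directly from $\mu$, as Tan et al. (2023) do for the default weights. With $\alpha_j=\mu_j(\xi_j)$, formula (1) becomes
$$
\beta_j^f=\mathbb E_\mu\Big[f(b)\,\frac{1_{b_j=\xi_j}-\alpha_j}{\alpha_j(1-\alpha_j)}\Big].
$$
For large $k$ the integrand is bounded by $k$. By Hoeffding's inequality, $O(k^2\beta_{\min}^{-2}\log(2d/\eta))$ samples estimate all coefficients within $\beta_{\min}/3$, with probability at least $1-\eta/2$.

Return the features whose estimates have modulus at least $2\beta_{\min}/3$. This list has at most $6k/\beta_{\min}$ entries. By Appendix C.3, it contains the anchor $S(\xi)$ with total probability at least $1-\eta$. ∎
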